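# Sobolev Descent with Harmonic Features Converges for Every Target

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convergence of Sobolev descent, the particle transport scheme of Mroueh, Sercu and Raj. Existing guarantees assume a non-degeneracy or regularity condition on the measures that the descent may visit. We construct explicit finite dimensional $C^2$ feature maps on $\mathbb R^d$, $d\ge4$, of arbitrarily fine resolution, for which no such condition is needed. For every regularization $\lambda>0$ and every absolutely continuous source, the MMD tends to zero uniformly over all target probability measures. For bounded source densities with exponential tails the rate is polynomial, and the empirical algorithm reaches accuracy $\eta$ with a number of particles and steps polynomial in $1/\eta$. Refining the features in stages gives convergence in distribution to any target.

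## 1 Introduction

We study whether particles that follow the gradient of a regularized Sobolev critic reach their target distribution. Mroueh, Sercu and Raj [1] introduced this process, Sobolev descent, as a tractable model of GAN training. Their main theorem says that an infinitesimal step does not increase the Maximum Mean Discrepancy (MMD) to the target. To pass from decrease to convergence they impose Assumption (A), which says that the descent has no stationary measure with positive MMD.

This assumption is very restrictive. Under the zero boundary condition of [1], it forces the target to have the mean embedding of a single point (Proposition 3). The strongest later guarantee that we know is due to Tian, Sriperumbudur, Gretton and Chen [2]. It gives exponential decay up to a residual, which is controlled by a source condition assumed along the trajectory.

We show that a suitable choice of features removes both the assumption and the residual, with no change to the algorithm. The resulting guarantee has three advantages:

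1. The target is an arbitrary probability measure. It may be empirical, singular or heavy tailed.
2. The MMD tends to zero at every fixed $\lambda>0$, at a rate that does not depend on the target.
3. The analysis covers finite steps and finitely many particles.

The kernel is designed for this purpose. We claim nothing for Gaussian kernels or random Fourier features.

Section 2 introduces the features and Section 3 states the convergence theorems. Section 4 discusses earlier work, and Section 5 treats the empirical algorithm. All proofs are in the appendices.

## 2 Kernel Sobolev Discrepancy with Harmonic Features

**The Regularized Sobolev Critic.** We first recall the setting of [1]. Let $\mathcal H$ be a finite dimensional RKHS with feature map $\Phi$. A probability measure $\nu$ has a mean embedding $\mu(\nu)=\int\Phi\,d\nu$ and a derivative Gramian $D(\nu)$, defined by
$$\langle f,D(\nu)g\rangle=\int\nabla f\cdot\nabla g\,d\nu .$$
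Given a target $\nu_p$ and $\lambda>0$, the MMD witness $w$ and the Sobolev critic $u$ at $\nu$ are
$$w=\mu(\nu_p)-\mu(\nu),\qquad u=(D(\nu)+\lambda I)^{-1}w. \tag{1}$$
Then $\mathrm{MMD}(\nu_p,\nu)=\|w\|$, and $\langle w,u\rangle$ is the squared regularized kernel Sobolev discrepancy.

**Harmonic Features.** Let $d\ge4$ and $\kappa>0$. Let $Y(r)$ be the multiple of $r^{1-d/2}K_{d/2-1}(\kappa r)$ for which $r^{d-2}Y(r)\to1$ as $r\to0$, where $K$ is the modified Bessel function of the second kind. This is the Yukawa potential. For example, $Y(r)=(1+\kappa r)e^{-\kappa r}/r^3$ when $d=5$.

**Definition 1 (Harmonic kernel).** Let $Z=\{z_1,\dots,z_m\}\subset\mathbb R^d$ be any set of $m\ge2$ distinct *nodes*. Put
$$Y_j(x)=Y(|x-z_j|),\qquad h=\sum_jY_j,\qquad \varphi_j=Y_j/h,$$
and extend $\varphi_j$ continuously by $\varphi_j(z_i)=\mathbf 1_{i=j}$. Let $\Lambda$ be the graph Laplacian
$$(\Lambda f)_j=\sum_{i\ne j}Y(|z_i-z_j|)\,(f_j-f_i),\qquad f\in\mathbb R^m .$$
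The *harmonic kernel* is $k(x,y)=\varphi(x)^\top\Lambda^+\varphi(y)$, where $\Lambda^+$ is the pseudo-inverse.

Its RKHS $\mathcal H$ consists of the functions $f=\sum_jf_j\varphi_j$ with $\sum_jf_j=0$, with $\|f\|^2=f^\top\Lambda f$. We identify a function with its coefficient vector. Write
$$p_j=\int\varphi_j\,d\nu_p,\qquad \sigma_j=p_j-\int\varphi_j\,d\nu .$$
Thus $\sigma_j$ is the deficit of $\nu$ at node $j$. Testing (1) against $\varphi_j-1/m\in\mathcal H$ gives
$$\Lambda w=\sigma,\qquad \lambda(\Lambda u)_j=\sigma_j-\int\nabla\varphi_j\cdot\nabla u\,d\nu. \tag{2}$$
In particular $\mathrm{MMD}^2=\sigma^\top\Lambda^+\sigma$. Since $\sum_j\sigma_j=0$, the MMD is equivalent to $\|\sigma\|_1$.

Let $\rho(x)=\operatorname{dist}(x,Z)$ and $d\omega=h^2\,dx$. Define the *slow sets*
$$A(f,r,\tau)=\{x:\rho(x)\ge r,\ |\nabla f(x)|\le\tau\}.$$

**Proposition 1 (Structure of the critics).** There are constants $C,B,\beta>0$ and $r_0\in(0,1)$, depending only on the kernel, such that the balls $B(z_j,2r_0)$ are disjoint and every $f\in\mathcal H$ has the following properties.

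(a) $f\in C^2(\mathbb R^d)$, with $|\nabla f|\le C\|f\|\min(1,\rho)$ and $|\nabla^2f|\le C\|f\|$.

(b) For $0<|y|\le r_0$,
$$\big|\nabla f(z_j+y)+(d-2)(\Lambda f)_j|y|^{d-4}y\big|\le C\|f\|\,|y|^{d-2}.$$

(c) $\operatorname{div}(h^2\nabla f)=0$ on $\mathbb R^d\setminus Z$.

(d) If $\|f\|=1$, then $\omega(A(f,r,\tau))\le Cr^{-B}\tau^\beta$ for all $r\in(0,1]$ and $\tau>0$.

The features are therefore bounded with bounded derivatives, as [1] requires. They do not vanish at infinity, which [1, Remark 1] allows on $\mathbb R^d$.

**Resolution.** A finite dimensional kernel sees only finitely many moments. The moments of a harmonic kernel can be made to determine a distribution as precisely as desired.

**Proposition 2 (Arbitrarily fine resolution).** Suppose that $\rho(x)\le\xi$ whenever $|x|\le R$. For all probability measures $\nu_p,\nu$ and every $1$-Lipschitz $g$ vanishing outside $B(0,R)$,
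$$\Big|\int g\,d(\nu_p-\nu)\Big|\le2\Big(\xi+\frac{\log m}{\kappa}\Big)+\|g\|_\infty\|\sigma\|_1 .$$

## 3 Sobolev Descent

From now on we fix a harmonic kernel and any $\lambda>0$.

**Discrete Sobolev Descent.** Starting from $\nu_0=\nu_q$, the descent with step size $\varepsilon$ is
$$\nu_{\ell+1}=(\mathrm{id}+\varepsilon\nabla u_\ell)_\#\nu_\ell, \tag{3}$$
where $u_\ell$ is the critic (1) at $\nu_\ell$. For polynomial rates we will assume that the source density satisfies
$$q(x)\le Me^{-|x|/M}\quad\text{for some }M>0. \tag{4}$$
Gaussian noise and uniform noise on a cube both satisfy (4).

**Theorem 1 (Sobolev descent reaches every target).** Let $\nu_q$ be absolutely continuous. For each $\eta\in(0,1)$ there is $T(\eta)<\infty$ with the following property. For every probability measure $\nu_p$ on $\mathbb R^d$ and every $0<\varepsilon\le1/T(\eta)$, the MMD is nonincreasing along (3), and
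$$\mathrm{MMD}(\nu_p,\nu_\ell)\le\eta\qquad\text{whenever }\ell\varepsilon\ge T(\eta).$$
Under (4) one can take $T(\eta)=C\eta^{-b}$. Here $b$ depends only on the kernel and $M$, and $C$ depends also on $\lambda$.

**Remark 1.**

1. Some condition on the source is necessary, since a source carried by $Z$ never moves. The source need not have full support or overlap the target.
2. Data in dimension below four can be embedded in $\mathbb R^4$. Pad the target with zeros and the source with independent Gaussian coordinates. This is possible because singular targets are allowed.
3. Theorems 1–3 also hold for plain MMD descent [3], in which $u$ is replaced by $w$ (Remark 2).

**Continuous Sobolev Descent.** As $\varepsilon\to0$, the iteration becomes
$$\dot X_t=\nabla u_t(X_t),\qquad X_0=\mathrm{id},\qquad \nu_t=(X_t)_\#\nu_q, \tag{5}$$
where $u_t$ is the critic at $\nu_t$.

### 3.1 Convergence of Continuous Sobolev Descent

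**Theorem 2 (Convergence without Assumption (A)).** Let $\nu_q$ be absolutely continuous. For every target, (5) has a unique global solution. Moreover:

(i) $\sup_{\nu_p}\mathrm{MMD}(\nu_p,\nu_t)\to0$ as $t\to\infty$, where the supremum is over all probability measures on $\mathbb R^d$. Under (4),
$$\sup_{\nu_p}\mathrm{MMD}(\nu_p,\nu_t)\le C(1+t)^{-1/b}.$$

(ii) For each target, $\nu_t$ converges weakly to a probability measure $\nu_\infty$ with $\mu(\nu_\infty)=\mu(\nu_p)$. Either the MMD decays exponentially, or $\nu_\infty=\sum_jp_j\delta_{z_j}$.

(iii) For $\nu_p=\delta_{z_1}$ there is $c>0$ with $\mathrm{MMD}(\nu_p,\nu_t)\ge c/(1+t)$. Hence no rate faster than polynomial holds for all targets.

**On Assumption (A).** Assumption (A) of [1] asks that $D(\nu)w\ne0$ for every measure $\nu$ with $w\neq0$.

**Proposition 3 (Assumption (A) forces a point-like target).** Let $\mathcal X$ be compact with nonempty interior, and let $\Phi$ be any $C^1$ feature map vanishing on $\partial\mathcal X$. If (A) holds, then $\mu(\nu_p)=\Phi(x_*)$ for some $x_*\in\mathcal X$.

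Assumption (A) fails for harmonic kernels too, because every measure on $Z$ is stationary. Theorem 2 shows that spurious stationary measures never capture an absolutely continuous source.

**Convergence in Distribution.** Since the source is an arbitrary density, the descent can be restarted with finer features.

**Corollary 1 (Coarse-to-fine descent).** For $n\ge1$ choose a harmonic kernel $k_n$ as in Proposition 2, with $R=n$ and $\xi+\kappa^{-1}\log m\le1/n$. Let $\nu^{(0)}$ be absolutely continuous. Obtain $\nu^{(n)}$ by running (5) with kernel $k_n$ from $\nu^{(n-1)}$ until $\|\sigma\|_1\le1/n$. For every target, each stage ends in finite time and $\nu^{(n)}\to\nu_p$ weakly.

### 3.2 Why the Descent Does Not Stall

Here is an outline of the proof in Appendix B. The descent can stall only if the mass gathers where $\nabla u$ is small. This could happen at the nodes or at other critical points of $u$.

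By Proposition 1(b) and (2), a node attracts when it has a deficit and repels when it has an excess. The gradient penalty adds a correction, but this correction is the time derivative of $\sigma_j$, so its cumulative effect is bounded. A small ball about $z_j$ therefore never collects much more than mass $p_j$. Mass comparable to the MMD must remain away from the nodes.

Away from the nodes the flow preserves $\omega$, by Proposition 1(c). The remaining mass cannot be compressed into a slow set, because slow sets have small $\omega$-measure by Proposition 1(d). So it keeps moving, and its kinetic energy decreases the MMD.

## 4 Relation to Previous Work

The closest results are those of [1] and [2], which allow general kernels but are conditional. Theorem 4.1 of [2] bounds $\mathrm{MMD}^2$ by an exponentially decaying term plus a residual. The residual is $O(\lambda^\alpha)$ if the witness stays in the range of $D(\nu_t)^{\alpha/2}$, and there is a discrete time analogue. For plain MMD flow, the rate of Arbel, Korba, Salim and Gretton [3] also assumes a bound along the trajectory.

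Unconditional results are known for some related flows. For the singular Coulomb kernel, Chizat, Colombo, Colombo and Fernández-Real [5], following Boufadène and Vialard [4], prove global convergence between bounded densities on the torus. Their results for smoother kernels are local. Lin and Rigollet [6] prove global convergence to the uniform measure on a closed manifold, for $C^2$ kernels that are diagonal and nonnegative in a Laplace eigenbasis. Nonsmooth energy kernels are studied in [7], and the landscape of weighted particle objectives in [8].

| | Kernel | Target | Extra hypothesis | Conclusion |
|---|---|---|---|---|
| [1] | general | restricted by (A) | Assumption (A) | no rate for $\lambda>0$ |
| [2] | general | finite second moment | source condition along the path | exponential up to a residual |
| [5] | Coulomb (singular) | bounded density | bounded source density | convergence, exponential under lower bounds |
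| [6] | $C^2$, spectral | uniform | source in $L^p$, $p>1$ | $\mathrm{MMD}^2=o(1/t)$ |
| This work | $C^2$, harmonic | arbitrary | source has a density | convergence, polynomial under (4) |

To our knowledge, harmonic kernels are the first $C^2$ kernels of arbitrarily fine resolution in these dimensions for which either Sobolev descent or MMD flow is proved to converge for every target.

Several ingredients are classical. Normalizing singular weights into a partition of unity that is flat at the nodes is Shepard's interpolation method [9, 10]. Proposition 1(c) is the identity behind Doob's $h$-transform. Harmonicity is used to exclude local optima in Coulomb GANs [11] and in [4]. Conservation of volume or flux by harmonic force fields underlies gravitational allocation [12] and Poisson flow models [13]. Our contribution is to pair Yukawa–Shepard features with the norm given by $\Lambda$, and to prove the resulting bound on the mass that a node can capture (Lemma 4).

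## 5 Algorithm and Finite Particle Guarantee

**Empirical Sobolev Descent.** With a harmonic kernel, Algorithm 1 of [1] takes the following form. Given particles $x_1,\dots,x_N$ and the target moments $p_j$, repeat:

1. Compute $\sigma_j=p_j-\frac1N\sum_n\varphi_j(x_n)$ and $G_{ij}=\frac1N\sum_n\nabla\varphi_i(x_n)\cdot\nabla\varphi_j(x_n)$.
2. Solve $(G+\lambda\Lambda)u=\sigma$ with $\sum_ju_j=0$.
3. Replace each $x_n$ by $x_n+\varepsilon\sum_ju_j\nabla\varphi_j(x_n)$.

This is (3) started from an empirical measure $\hat\nu_0$.

**Theorem 3 (Polynomial complexity).** Assume (4). Let $\eta,\gamma\in(0,1)$, let $T=C\eta^{-b}$ be as in Theorem 1, and let $0<\varepsilon\le1/T$. Draw the initial particles independently from $\nu_q$, with
$$N\ge C'\eta^{-2}\big(T^2/\varepsilon+\log(1/\gamma)\big),$$
where $C'$ depends only on the kernel, $\lambda$ and $M$. Then with probability at least $1-\gamma$, simultaneously for all targets $\nu_p$,
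$$\mathrm{MMD}(\nu_p,\hat\nu_\ell)\le\eta\qquad\text{for all }\ell\ge T/\varepsilon .$$

For $\varepsilon=1/T$ and fixed $\gamma$, this uses $O(\eta^{-2b})$ steps and $O(\eta^{-3b-2})$ particles. The target may be any empirical measure, even one that depends on the initial particles.

## 6 Conclusion

With harmonic features, regularized Sobolev descent drives the MMD to zero from every source density, for every target and every $\lambda>0$. For standard sources the particle algorithm has polynomial complexity in the accuracy.

The rates are for a fixed kernel. The constants and the exponent $b$ come partly from compactness, and we have not estimated their growth with the dimension or the number of nodes. We leave open the case $\lambda=0$, and whether a single smooth characteristic kernel can replace the sequence in Corollary 1.

# Supplementary Material

Constants $c,C$, and those implicit in $O(\cdot)$, depend on the kernel. From Appendix B on they may also depend on $\lambda$, and on $M$ when (4) is assumed. They never depend on the target, $\eta$, $\varepsilon$, $\ell$ or $N$. The balls $B(z,r)$ are open.

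## A Properties of Harmonic Features

We use the following standard properties of Bessel functions [14].

- **(Y1)** $Y$ is positive and real analytic on $(0,\infty)$, it solves $Y''+\frac{d-1}{r}Y'=\kappa^2Y$, and $e^{\kappa r}Y(r)$ is decreasing.
- **(Y2)** $r^{d-2}Y(r)=A_1(r)+A_2(r)\,r^{d-2}\log r$, with $A_1,A_2$ entire and $A_1(0)=1$.
- **(Y3)** $Y$ is holomorphic in the right half plane, and $Y(\zeta)=c\,\zeta^{-(d-1)/2}e^{-\kappa\zeta}(1+O(1/|\zeta|))$ as $\zeta\to\infty$ in $|\arg\zeta|\le\pi/4$.

These give $|\nabla^nY_j|\le C\min(1,\rho)^{-n}Y_j$ for $n=1,2$, using Cauchy's estimates at infinity. Together with (Y3), this yields
$$|\nabla^2\log h|\le C\min(1,\rho)^{-2},\qquad h(x)^2\ge c\,e^{-3\kappa|x|}. \tag{6}$$

**Proof of Proposition 1(a)–(c).** *Near a node.* We have
$$f-f_j=g_f/h,\qquad g_f=\sum_{i\ne j}(f_i-f_j)Y_i .$$
The function $g_f$ is analytic near $z_j$, and $g_f(z_j)=-(\Lambda f)_j$. By (Y2) and $d\ge4$, if $r_0$ is small then for $0<|y|\le2r_0$,
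$$\frac1{h(z_j+y)}=|y|^{d-2}(1+e(y)),\qquad|\nabla^ne(y)|\le C_n|y|^{1-n}\quad(n\ge0). \tag{7}$$
Hence
$$f(z_j+y)=f_j-(\Lambda f)_j|y|^{d-2}+R_f(y),\qquad|\nabla^nR_f(y)|\le C_n\|f\|\,|y|^{d-1-n}.$$
This proves (b). Since $d\ge4$, it also proves (a) near the nodes.

*At infinity.* By (Y3), as $t\to\infty$,
$$Y(|ty-z_j|)/Y(t|y|)\to\exp(\kappa z_j\cdot y/|y|).$$
If $|y|$ is read as $(\sum_ay_a^2)^{1/2}$, the convergence is uniform on a complex neighbourhood of each real $y\ne0$. By Cauchy's estimates, all derivatives converge too. Therefore
$$f(ty)\to F_f^\infty(y):=\frac{\sum_jf_je^{\kappa z_j\cdot y/|y|}}{\sum_je^{\kappa z_j\cdot y/|y|}}\quad\text{in }C^\infty(\mathbb R^d\setminus\{0\}), \tag{8}$$
uniformly over $\|f\|\le1$. Here and below, $C^\infty$ convergence means locally uniform convergence of all derivatives. Thus $|\nabla^nf(x)|\le C_n\|f\||x|^{-n}$ for large $|x|$. On the remaining compact region $f$ is smooth, so (a) follows.

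*The invariant measure.* Put $g=hf=\sum_jf_jY_j$. Off $Z$, (Y1) gives $\Delta g=\kappa^2g$ and $\Delta h=\kappa^2h$. So $\operatorname{div}(h^2\nabla f)=h\Delta g-g\Delta h=0$. ∎

For (d) we use the one dimensional sublevel estimate [15]: if $n\ge1$ and a smooth function $\psi$ satisfies $|\psi^{(n)}|\ge1$ on an interval $I$, then $|\{t\in I:|\psi(t)|\le\tau\}|\le C_n\tau^{1/n}$.

**Lemma 1 (Uniform sublevel estimate).** Let $U\subset\mathbb R^d$ be open and connected, and let $S\subset U$ be compact. Let $\mathcal F$ be a compact subset of $C^\infty(U)$ consisting of nonconstant real analytic functions. Then there are $C,\beta>0$ such that
$$|\{y\in S:|\nabla F(y)|\le\tau\}|\le C\tau^\beta\qquad\text{for all }F\in\mathcal F,\ \tau>0 .$$
The estimate persists, with another $C$, if $\beta$ is decreased.

*Proof.* Since $|S|<\infty$, only small $\tau$ matters. Given $(F_0,y_0)\in\mathcal F\times S$, there are $n\ge1$ and a unit vector $v$ with $\partial_v^nF_0(y_0)\ne0$. So $|\partial_v^nF|\ge c$ on a ball about $y_0$, for all $F$ near $F_0$.

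If $n=1$, the sublevel set misses this ball when $\tau<c$. If $n\ge2$, apply the one dimensional estimate to $\partial_vF$ on lines parallel to $v$. By Fubini, the sublevel set has measure at most $C\tau^{1/(n-1)}$ in the ball. Finitely many such neighbourhoods cover $\mathcal F\times S$. ∎

**Proof of Proposition 1(d).** A unit vector $f\in\mathcal H$ is analytic on the connected set $\mathbb R^d\setminus Z$. It is nonconstant, because its values $f(z_j)=f_j$ are not all equal. Lemma 1 therefore handles any fixed compact subset of $\mathbb R^d\setminus Z$. We cover the rest by dyadic shells, using
$$U=\{1/4<|y|<2\},\qquad S=\{1/2\le|y|\le1\}.$$
We take for $\beta$ the smallest of the finitely many exponents that occur.

*Shells at a node.* The map sending $f\in\mathcal H$ to the germ of $g_f$ at $z_j$ is linear and injective. Since $\mathcal H$ is finite dimensional, there is $n$ for which the map $f\mapsto P_f$ is injective, where $P_f$ is the degree $n$ Taylor polynomial of $g_f(z_j+\cdot)$.

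For $\|f\|=1$ and $0<t\le r_0$, let $a_{f,t}$ be the largest absolute value of a coefficient of $y\mapsto P_f(ty)$. Then $a_{f,t}\ge ct^n$. Define
$$F_{f,t}(y)=\frac{f(z_j+ty)-f_j}{t^{d-2}a_{f,t}},\qquad y\in U.$$
We have $g_f(z_j+ty)-P_f(ty)=O(t^{n+1})$, together with each $y$-derivative. With (7), this gives
$$F_{f,t}(y)-|y|^{d-2}P_f(ty)/a_{f,t}\to0\quad\text{in }C^\infty(U)\text{ as }t\to0,$$
uniformly in $f$. So the family $\{F_{f,t}\}$ has compact closure. Each element of the closure is either some $F_{f,t}$, or $|y|^{d-2}Q(y)$ with $Q$ a nonzero polynomial. All of these are analytic and nonconstant, so Lemma 1 applies.

On the shell $z_j+tS$ we have $h^2\le Ct^{4-2d}$. Also, $|\nabla f|\le\tau$ implies $|\nabla F_{f,t}|\le Ct^{3-d-n}\tau$. The shell therefore contributes at most
$$Ct^{4-d}(t^{3-d-n}\tau)^\beta=Ct^{-B}\tau^\beta,\qquad B=d-4+\beta(d+n-3)>0.$$
Summing over $t=2^{-i}r_0\ge r$ gives $Cr^{-B}\tau^\beta$.

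*Shells at infinity.* The functions $y\mapsto e^{\kappa z_j\cdot y}$ are linearly independent on the unit sphere. To see this, choose orthonormal $v_1,v_2$ such that the numbers $z_j\cdot v_1$ are distinct. A linear relation on the great circle through $v_1,v_2$ continues analytically to $y=v_1\cosh s+iv_2\sinh s$. There the exponentials have moduli $e^{\kappa z_j\cdot v_1\cosh s}$. These have distinct growth rates as $s\to\infty$, so the relation is trivial.

It follows that $F_f^\infty$ is nonconstant when $\|f\|=1$. By (8), Lemma 1 applies to the closure of $\{f(t\,\cdot):\|f\|=1,\ t\ge t_0\}$ for large $t_0$. On $tS$ we have $h^2\le Ce^{-\kappa t}$, so this shell contributes at most $Ce^{-\kappa t}t^d(t\tau)^\beta$. The sum over $t=2^it_0$ is at most $C\tau^\beta$. ∎

**Proof of Proposition 2.** Put $e_j(x)=|x-z_j|-\rho(x)\ge0$. Off $Z$, (Y1) gives
$$\varphi_j(x)\le Y(|x-z_j|)/Y(\rho(x))\le e^{-\kappa e_j(x)},$$
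and the resulting bound extends to $Z$ by continuity. Hence
$$\sum_j\varphi_je_j\le\frac1\kappa\sum_j\varphi_j\log\frac1{\varphi_j}\le\frac{\log m}\kappa .$$

Next, $|g(x)-g(z_j)|\le e_j(x)+\xi$ for all $x$. For $|x|\le R$ this follows from $\rho(x)\le\xi$. For $|x|>R$ we have $g(x)=0$ and $|g(z_j)|\le(R-|z_j|)_+$, while $\rho(x)\le|x|-R+\xi$ gives $e_j(x)+\xi\ge R-|z_j|$.

Thus $g$ is uniformly within $\xi+\kappa^{-1}\log m$ of $\sum_jg(z_j)\varphi_j$. The integral of the latter against $\nu_p-\nu$ is $\sum_jg(z_j)\sigma_j$. ∎

## B Theory of Discrete Sobolev Descent

The features are bounded, so all critics, for all pairs of measures, lie in a fixed closed ball $\mathcal B\subset\mathcal H$. For $u\in\mathcal B$ write $\Psi_u=\mathrm{id}+\varepsilon\nabla u$. By Proposition 1(a) there is $\varepsilon_0\in(0,1)$ such that, for $\varepsilon\le\varepsilon_0$,
$$\varepsilon|\nabla^2u|\le\tfrac12,\qquad|\Psi_u(x)-x|\le C\varepsilon\min(1,\rho(x))\le\tfrac12\rho(x). \tag{9}$$
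So $\Psi_u$ is a $C^1$ diffeomorphism of $\mathbb R^d$ that fixes every node.

In Lemmas 2 and 4, the descent (3) may start from any probability measure $\nu_0$. We write $w_\ell$ and $\sigma^\ell$ for the witness and the deficits at step $\ell$, and put
$$s_\ell=\|w_\ell\|,\qquad E_\ell=\int|\nabla u_\ell|^2\,d\nu_\ell .$$
The first estimate below is a finite step form of [1, Theorem 1].

**Lemma 2 (One step).** If $\varepsilon_0$ is small enough and $\varepsilon\le\varepsilon_0$, then
$$s_{\ell+1}^2\le s_\ell^2-\varepsilon\lambda E_\ell,\qquad\|u_\ell\|\ge cs_\ell, \tag{10}$$
$$\varepsilon\lambda(\Lambda u_\ell)_j=\varepsilon\sigma_j^\ell+\sigma_j^{\ell+1}-\sigma_j^\ell+O(\varepsilon^2). \tag{11}$$

*Proof.* Put $D=D(\nu_\ell)$. Since $0\preceq D\preceq CI$, we have $\|u_\ell\|\ge cs_\ell$ and $\|Du_\ell\|^2\le CE_\ell$. Taylor's formula gives
$$w_{\ell+1}=w_\ell-\varepsilon Du_\ell+O(\varepsilon^2E_\ell).$$
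Moreover $\langle w_\ell,Du_\ell\rangle=\|Du_\ell\|^2+\lambda E_\ell\ge\lambda E_\ell$. As $s_\ell$ and $E_\ell$ are bounded,
$$s_{\ell+1}^2\le s_\ell^2-2\varepsilon\lambda E_\ell+C\varepsilon^2E_\ell .$$
This proves (10). Taylor's formula also gives
$$\sigma_j^{\ell+1}-\sigma_j^\ell=-\varepsilon\int\nabla\varphi_j\cdot\nabla u_\ell\,d\nu_\ell+O(\varepsilon^2),$$
and (2) turns this into (11). ∎

**Lemma 3 (Near incompressibility).** Let $\varepsilon\le\varepsilon_0$, and let $X$ be a composition of $n$ maps $\Psi_u$ with arbitrary $u\in\mathcal B$. Then $\omega(X^{-1}A)\le e^{Cn\varepsilon^2}\omega(A)$ for every Borel set $A$.

*Proof.* At $x\notin Z$, the logarithm of the Jacobian of $\Psi_u$ relative to $\omega$ is
$$\log\det(I+\varepsilon\nabla^2u(x))+2\log h(\Psi_u(x))-2\log h(x).$$
By (9), $\rho\ge\rho(x)/2$ on the segment from $x$ to $\Psi_u(x)$. So (6), (9) and Taylor's formula show that this logarithm equals
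$$\varepsilon(\Delta u+2\nabla\log h\cdot\nabla u)+O(\varepsilon^2),$$
uniformly in $x$. The first term vanishes by Proposition 1(c). Now compose the $n$ maps and change variables. ∎

**Lemma 4 (Nodes do not capture excess mass).** There are $c_0,\theta\in(0,1)$, with $c_0\le\min(\varepsilon_0,r_0)$, such that the following holds. Let $a\in(0,1)$ and $r,\varepsilon\in(0,c_0a]$. Suppose that $\nu_0(B(z_j,r))\le2a$ for all $j$. Then for every $\ell\ge0$,
$$\nu_\ell\{\rho\ge\theta r\}\ge\tfrac12\|\sigma^\ell\|_1-2ma .$$

*Proof.* Fix $j$. Follow one particle, and let $\varrho_i$ be its distance to $z_j$ at step $i$. By (9), $\varrho_i/2\le\varrho_{i+1}\le2\varrho_i$. Define
$$V(\varrho)=\frac\lambda{d-2}\int_\varrho^1t^{3-d}\,dt,\qquad\theta=\tfrac12e^{-(d-2)/\lambda}.$$

*Step 1: a monotone quantity.* If $0<\varrho_i<r$, Proposition 1(b) gives
$$\varrho_{i+1}=\varrho_i-\varepsilon(d-2)(\Lambda u_i)_j\,\varrho_i^{d-3}+O(\varepsilon\varrho_i^{d-2}).$$
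Since $|V''(\varrho)|\le C\varrho^{2-d}$ and $d\ge4$, it follows that
$$V(\varrho_{i+1})-V(\varrho_i)=\varepsilon\lambda(\Lambda u_i)_j+O(\varepsilon r+\varepsilon^2).$$
Substituting (11), we get
$$\big[V(\varrho_{i+1})-\sigma_j^{i+1}\big]-\big[V(\varrho_i)-\sigma_j^i\big]\le\varepsilon\big(\sigma_j^i+C(r+\varepsilon)\big). \tag{12}$$
Choose $c_0$ so small that $C(r+\varepsilon)\le a$, and also so that $\varphi_j\ge1-a$ on $B(z_j,r)$. The right side of (12) is then nonpositive whenever $\sigma_j^i\le-a$. The second requirement gives, for every $i$,
$$\nu_i(B(z_j,r))\le\int\varphi_j\,d\nu_i+a. \tag{13}$$

*Step 2: no deep entry during an excess.* Fix $\ell$. Let $\ell_0$ be the last index in $[0,\ell]$ with $\sigma_j^{\ell_0}>-a$, and put $\ell_0=0$ if there is none. We claim that
$$\varrho_\ell<\theta r\quad\Longrightarrow\quad\varrho_{\ell_0}<r .$$
Suppose instead that $\varrho_\ell<\theta r$ and $\varrho_{\ell_0}\ge r$. Let $n\in[\ell_0,\ell)$ be the last index with $\varrho_n\ge r$. Then $\varrho_{n+1}\ge r/2$. For $n<i\le\ell$ we have $0<\varrho_i<r$ and $\sigma_j^i\le-a$. Summing (12), and using $\sigma_j^i\in[p_j-1,p_j]$, gives
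$$V(\varrho_\ell)\le V(\varrho_{n+1})+\sigma_j^\ell-\sigma_j^{n+1}\le V(r/2)+1.$$
But $t^{3-d}\ge1/t$ on $(0,1]$, so
$$V(\varrho_\ell)-V(r/2)\ge\frac\lambda{d-2}\log\frac r{2\varrho_\ell}>1 .$$
This contradiction proves the claim.

*Step 3: counting mass.* The index $\ell_0$ does not depend on the particle. Hence
$$\nu_\ell(B(z_j,\theta r))\le\nu_{\ell_0}(B(z_j,r))\le p_j+2a.$$
The last inequality follows from (13) if $\sigma_j^{\ell_0}>-a$, and from the hypothesis on $\nu_0$ otherwise. Combining it with (13) at step $\ell$ gives
$$\nu_\ell(B(z_j,\theta r))\le\min\Big(p_j,\int\varphi_j\,d\nu_\ell\Big)+2a.$$
Both $(p_j)_j$ and $(\int\varphi_j\,d\nu_\ell)_j$ are probability vectors, so the minima sum to $1-\frac12\|\sigma^\ell\|_1$. Summing over $j$ proves the lemma. ∎

**Choice of Parameters.** Fix an absolutely continuous $\nu_q$ and $\eta\in(0,1)$. None of the following choices depends on the target or on $\varepsilon$.

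1. Put $a=c_1\eta$, with $c_1\in(0,1)$ so small that $\|w\|\ge\eta$ implies $\frac12\|\sigma\|_1\ge(2m+3)a$.
2. Choose $r\in(0,c_0a]$ such that $\nu_q(B(z_j,r))\le a$ for all $j$.
3. Choose $\tau\in(0,1)$ such that
$$\nu_q\big(X^{-1}A(f,\theta r/2,2\tau)\big)\le a \tag{14}$$
for all unit $f\in\mathcal H$ and all $X$ as in Lemma 3 with $n\varepsilon^2\le2$.
4. Put $T=C_1\tau^{-2}\eta^{-3}$, with $C_1$ large. In particular we require $T\ge1/(c_0a)$.

The third choice is possible for the following reason. By Lemma 3 and Proposition 1(d), the set in (14) has $\omega$-measure at most $Cr^{-B}\tau^\beta$. Since $\nu_q$ is finite and $\nu_q\ll\omega$, sets of small $\omega$-measure have uniformly small $\nu_q$-measure.

For $\varepsilon\le1/T$ put $L=\lceil T/\varepsilon\rceil$. Then $\varepsilon\le c_0a$ and $L\varepsilon^2\le2$. Let $\mathcal C_L$ be the set of compositions of at most $L$ maps $\Psi_u$ with $u\in\mathcal B$, including the identity.

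**Lemma 5 (A criterion on the initial measure).** Suppose that a probability measure $\nu_0$ satisfies
$$\nu_0(B(z_j,r))\le2a,\qquad\nu_0\big(X^{-1}A(f,\theta r,\tau)\big)\le2a \tag{15}$$
for all $j$, all $X\in\mathcal C_L$ and all unit $f\in\mathcal H$. Then for every target, the descent from $\nu_0$ has $s_\ell\le\eta$ for all $\ell\ge L$.

*Proof.* By (10), $s_\ell$ is nonincreasing. Suppose that $s_L>\eta$, and let $\ell<L$. Then $s_\ell>\eta$, so Lemma 4 gives $\nu_\ell\{\rho\ge\theta r\}\ge3a$.

We have $\nu_\ell=X_\#\nu_0$ for some $X\in\mathcal C_L$. Apply (15) with $f=u_\ell/\|u_\ell\|$. It shows that $|\nabla u_\ell|>\tau\|u_\ell\|\ge c\tau\eta$ on a set of $\nu_\ell$-mass at least $a$. Thus $E_\ell\ge c\tau^2\eta^3$. Summing (10) gives
$$s_0^2\ge cL\varepsilon\tau^2\eta^3\ge cC_1 .$$
But $s_0$ is bounded by a constant depending only on the kernel, so this is impossible for large $C_1$. ∎

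**Proof of Theorem 1.** By the choice of $r$ and by (14), the measure $\nu_q$ satisfies (15). Lemmas 2 and 5 give the first assertion, with $T(\eta)=T$.

Now assume (4). Since $q\le M$, we may take $r=c\eta$. Fix $\alpha\in(0,1)$ with $3\kappa\alpha<1/M$. Hölder's inequality and (6) give, for every Borel set $A$,
$$\nu_q(A)\le\omega(A)^\alpha\,\|qh^{-2\alpha}\|_{L^{1/(1-\alpha)}(dx)}\le C\omega(A)^\alpha .$$
So (14) holds with $\tau=c\eta^{(B+1/\alpha)/\beta}$. This gives $T=C\eta^{-b}$, where
$$b=3+\frac{2(B+1/\alpha)}{\beta}.\qquad∎$$

## C Proofs for Continuous Sobolev Descent

**Proof of Theorem 2.** *Existence and part (i).* Regard (5) as an ODE for $X_t-\mathrm{id}$ in the Banach space $C_b(\mathbb R^d;\mathbb R^d)$. By Proposition 1(a), $w$ and $D$ are bounded Lipschitz functions of this variable. Since $\lambda>0$, so are $u$ and $\nabla u\circ X$. The ODE therefore has a unique global solution, and its Euler scheme (3) converges on bounded time intervals.

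For $t\ge T(\eta)$, apply Theorem 1 with $\varepsilon=t/\ell$ and let $\ell\to\infty$. This gives $s(t):=\mathrm{MMD}(\nu_p,\nu_t)\le\eta$ for every target, which proves (i).

The map $X_t$ is the flow of a field that is continuous in time and $C^1$ in space, with bounded derivative. So it is a $C^1$ diffeomorphism. It fixes the nodes, and it preserves $\omega$ by Proposition 1(c) and Liouville's theorem. Finally, with $D_t=D(\nu_t)$ we have $\dot w_t=-D_tu_t$, and hence
$$\tfrac12\tfrac d{dt}s^2=-\langle w_t,D_t(D_t+\lambda I)^{-1}w_t\rangle. \tag{16}$$

*Part (ii).* Suppose first that $\nu_t\{\rho\ge r\}\to0$ for every $r>0$. By (i), $\int\varphi_j\,d\nu_t\to p_j$. Since $\varphi_j(z_i)=\mathbf 1_{i=j}$, it follows that $\nu_t\to\sum_jp_j\delta_{z_j}$.

Otherwise there are $r,a\in(0,1)$ and times $t_n\to\infty$ with $\nu_{t_n}\{\rho\ge r\}\ge2a$. By Proposition 1(d), the invariance of $\omega$ and $\nu_q\ll\omega$, there is $\tau>0$ with $\nu_t(A(f,r,\tau))\le a$ for all $t$ and all unit $f$. Hence $D_{t_n}\succeq2c_*I$, where $c_*=a\tau^2/2$.

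Put $\chi=c_*/(c_*+\lambda)$. On any interval starting at $t_n$ on which $D_t\succeq c_*I$, (16) gives
$$s(t)\le s(t_n)e^{-\chi(t-t_n)}.$$
Particle speeds are at most $Cs(t)$. So on that interval
$$\|D_t-D_{t_n}\|\le C\sup_x|X_t(x)-X_{t_n}(x)|\le Cs(t_n)/\chi .$$
By (i), the right side is below $c_*/2$ for large $n$. By continuity, $D_t\succeq c_*I$ then holds for all $t\ge t_n$. Thus $s$ decays exponentially, $X_t-\mathrm{id}$ converges uniformly, and $\nu_t$ converges weakly.

In both cases $\mu(\nu_\infty)=\mu(\nu_p)$, because the features are bounded and continuous.

*Part (iii).* A nonnegative function on $\mathbb R^d$ with bounded Hessian has squared gradient at most a constant times its value. So $|\nabla\varphi_i|^2\le C\varphi_i$. Also $\nabla f=\sum_{i\ne1}(f_i-f_1)\nabla\varphi_i$ for $f\in\mathcal H$. For the target $\delta_{z_1}$ we have $p_i=0$ when $i\ne1$, and therefore
$$\|D_t\|\le C\sum_{i\ne1}\int\varphi_i\,d\nu_t\le C\|\sigma\|_1\le Cs(t).$$
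By (16), $s'\ge-Cs^2$ as long as $s>0$. We have $s(0)>0$, because every $\varphi_i$ is positive off $Z$. Hence $s(t)\ge(s(0)^{-1}+Ct)^{-1}$. ∎

**Proof of Proposition 3.** The function $x\mapsto\|\mu(\nu_p)-\Phi(x)\|^2$ is constant on $\partial\mathcal X$, so it has an interior extremum $x_*$. Take $\nu=\delta_{x_*}$, so that $w=\mu(\nu_p)-\Phi(x_*)$. The first order condition at $x_*$ reads $\nabla w(x_*)=0$. Hence $D(\nu)w=0$, and (A) forces $w=0$. ∎

**Proof of Corollary 1.** Diffeomorphisms preserve absolute continuity. By induction and Theorem 2, every stage starts from a density and ends in finite time. For a compactly supported $1$-Lipschitz $g$ and all large $n$, Proposition 2 gives
$$\Big|\int g\,d(\nu_p-\nu^{(n)})\Big|\le\frac{2+\|g\|_\infty}n .$$
So $\nu^{(n)}\to\nu_p$ vaguely. The convergence is weak because the limit is a probability measure. ∎

## D Proof for Empirical Sobolev Descent

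**Proof of Theorem 3.** We use the parameters from the proof of Theorem 1 under (4). They satisfy $r,\tau\ge c/T$. By Lemma 5, it suffices to show that $\hat\nu_0$ satisfies (15) with probability at least $1-\gamma$. This event does not involve the target.

Let $\zeta=e^{-C_2T}$. Choose deterministic $\zeta$-nets of $\mathcal B$ and of the unit sphere of $\mathcal H$, each contained in the set it covers and with at most $(C/\zeta)^m$ points. Given $X\in\mathcal C_L$ and a unit $f$, round $f$ and each critic in $X$ to these nets. Call the results $f'$ and $X'$.

Let $e_i$ be the uniform distance between the two compositions after $i$ steps. Proposition 1(a) gives
$$e_0=0,\qquad e_{i+1}\le(1+C\varepsilon)e_i+C\varepsilon\zeta .$$
Since $L\varepsilon\le2T$, it follows that
$$\sup_x|X(x)-X'(x)|+\sup_x|\nabla f(X(x))-\nabla f'(X'(x))|\le C\zeta e^{CT}.$$
For large $C_2$ the right side is at most $\min(\theta r/2,\tau)$. Then
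$$X^{-1}A(f,\theta r,\tau)\subset(X')^{-1}A(f',\theta r/2,2\tau).$$

The sets on the right form a deterministic family of size at most
$$(L+1)(C/\zeta)^{m(L+1)}\le\exp(CT^2/\varepsilon).$$
Each has $\nu_q$-measure at most $a$, by (14), and so does each ball $B(z_j,r)$. By Hoeffding's inequality, any one of these sets has empirical mass above $2a$ with probability at most $e^{-2Na^2}$. So (15) fails with probability at most
$$\big(m+e^{CT^2/\varepsilon}\big)e^{-2Na^2}.$$
Since $a=c_1\eta$, this is at most $\gamma$ for the stated $N$. ∎

**Remark 2 (Plain MMD descent).** Suppose that $u=w$, and set $\lambda=1$ in the constants. Then $\langle w,Du\rangle=\int|\nabla u|^2d\nu$, so (10) still holds. Identity (11) is replaced by $(\Lambda u)_j=\sigma_j$, so (12) holds without the $\sigma$ terms on its left side. In (16), $D_t(D_t+\lambda I)^{-1}$ becomes $D_t$, and one takes $\chi=c_*$. The rest of the proofs of Theorems 1–3 is unchanged.
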